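\documentclass[leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\bH}{\mathbb H}\newcommand{\bL}{\mathbb L}
\newcommand{\cA}{\mathcal A}\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}\newcommand{\dd}{\,\mathrm d}

\title{Solvability of the robust logarithmic portfolio game\\ for a large insider with general information}
\author{Claude}
\date{Autonomous unpublished manuscript}

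\begin{document}
\maketitle

\begin{abstract}
Yu and Cheng found necessary conditions for a saddle point of the game between a large insider and an adversary who distorts the drift. We determine when a saddle point exists. The insider's filtration and the nonnegative convex penalty are arbitrary. The interest rate is bounded, the price impact satisfies a quadratic growth bound and a one-sided curvature bound, and the adversary uses the priors under which the insider's maximal utility is finite. We prove that the upper value is finite if and only if the noise has a pathwise square-integrable information drift and an associated BSDE has a solution that generates a prior. The worst-case prior then exists and is unique, and two pointwise relations describe all saddle points. If the growth rate is concave in the portfolio, finiteness of the upper value alone gives a saddle point, and it is unique for differentiable penalties. For initial enlargements, with a penalty of quadratic order and a bounded market price of risk, the criterion is the finiteness of a Hellinger-type information. For a Gaussian signal, linear impact, quadratic penalty and deterministic coefficients, we solve the large insider's game in closed form.
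\end{abstract}

\section{Introduction}

In Merton's problem \cite{Me} with logarithmic utility, an investor chooses the fraction $\pi$ of her wealth held in a stock so as to maximize $\E\ln X_T^\pi$. An insider makes this choice in a filtration $\bH$ larger than that of the driving Brownian motion $W$. Pikovsky and Karatzas \cite{PK} treated initial enlargements, and the insider's gain was later identified with Shannon information \cite{AIS,ADI}. Biagini and {\O}ksendal \cite{BO} used the forward integral to allow arbitrary filtrations. Kohatsu-Higa and Sulem \cite{KS} considered a large insider, whose position changes the drift of the stock.

An investor who distrusts her model evaluates a portfolio under the least favourable of a family of priors $Q^\theta$ (see \cite{CE}). With a convex penalty $g$, this leads to the game
\begin{equation}\label{game}
\inf_\theta\sup_\pi\ \E_{Q^\theta}\Big[\ln X_T^\pi+\int_0^Tg(\theta_t)\dd t\Big].
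\end{equation}
Yu and Cheng \cite{YC,YC2} formulated \eqref{game} for a large insider with an arbitrary filtration. Their main theorem \cite[Theorem 5.5]{YC} gives first-order equations for a saddle point. It presupposes that the saddle point exists, that the adjoint equations are solvable, and that five conditions on perturbations hold. For linear impact they reach a quadratic backward stochastic differential equation (BSDE) with an unknown terminal value. They regard it as having no closed-form solution and leave its study open \cite[Sections 8 and 10]{YC}.

The existence theorems known to us do not settle this game. The duality theory of Schied \cite{Sc} starts from a semimartingale market without price impact. The BSDE results for quadratic penalties in \cite{BMS,FHT} require exponential moments. Faidi \cite{Fa} treats logarithmic utility in a Brownian filtration, with a bounded market price of risk and a coercive penalty. Delarue and Lavigne \cite{DL} obtain saddle points for a broad class of concave--convex problems, in the filtration of a Brownian motion and an independent initial state. For an insider, $W$ need not be a semimartingale, its drift may have infinite expected energy, and martingale representation may fail.

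This paper removes the existence hypothesis from the theorem of Yu and Cheng and makes the characterization necessary and sufficient. Under Assumption \ref{ass} below, the contributions are these.

\begin{itemize}
\item For every filtration and every nonnegative convex penalty, finiteness of the upper value is equivalent to the existence of an information drift and of a proper solution of a BSDE. The worst-case prior is then unique, and all saddle points are identified. If the growth rate is concave in the portfolio, a saddle point exists exactly when the upper value is finite (Theorem \ref{main}). No moment condition, coercivity of $g$ or representation property is assumed.

\item For linear impact and a quadratic penalty we obtain closed forms in two cases: constant impact with martingale representation, and a Gaussian signal with deterministic time-dependent coefficients (Theorems \ref{const} and \ref{gauss}). The latter solves the equation of \cite[Section 7.1]{YC} when the impact stays away from its critical level.

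\item For initial enlargements, with a penalty of quadratic order and a bounded market price of risk, the criterion becomes an explicit condition on the joint law of the signal and $W$ (Theorem \ref{init}). It can hold when the Shannon information is infinite.
\end{itemize}

The main observation is that the insider's best response makes the adversary's running cost strongly convex, whatever the penalty. One application of Jensen's inequality, \eqref{key} below, then shows both that the candidate density is a true martingale and that the value process solves the BSDE.

Our admissible classes differ from those of \cite{YC}. We neither impose nor prove Malliavin regularity or $L^2$ bounds for the controls. The adversary is confined to the priors under which the insider's maximal utility is finite. For a concave growth rate and a penalty that vanishes at zero and grows at least quadratically, admitting all priors of finite penalty leaves the value unchanged (Theorem \ref{all}). It can, however, destroy the optimal portfolio (Example \ref{tip}).

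Section \ref{s2} sets up the game. Sections \ref{s3} and \ref{s4} solve the problems of the insider and of the adversary. Section \ref{s5} enlarges the set of priors. Sections \ref{s6} and \ref{s7} contain the explicit results, Section \ref{s8} gives examples, and Section \ref{s9} concludes.

\section{Model formulation}\label{s2}

Let $W$ be a Brownian motion on $(\Omega,\cF,\bP)$ with augmented natural filtration $(\cF_t)$. Let $\bH=(\cH_t)_{t\le T}$ satisfy the usual conditions and $\cH_t\supset\cF_t$. Predictability, stopping times and martingales refer to $\bH$. The \emph{initial enlargement} by a random variable $L$ is the usual augmentation on $[0,T]$ of $\cF_t\vee\sigma(L)$. We write $\bL$ for the predictable processes $h$ with $\int_0^Th_t^2\dd t<\infty$ a.s., and we identify processes in $\bL$ that agree $\mathrm dt\otimes\bP$-a.e.

As in \cite{YC}, the interest rate is $r$ and the stock follows $\mathrm dS_t=S_t(\mu(t,\pi_t)\dd t+\sigma_t\dd^-W_t)$. The coefficients are predictable, $\sigma>0$, and $\mu(t,\cdot)$ is $C^1$. The forward integral \cite{RV} is
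\[
\int_0^th_s\dd^-W_s=\lim_{\delta\downarrow0}\frac1\delta\int_0^th_s(W_{(s+\delta)\wedge t}-W_s)\dd s,
\]
with convergence in probability, uniformly in $t$. We take the exposure $u=\sigma\pi$ as the control, and put
\[
\iota_t=\frac{\mu(t,0)-r_t}{\sigma_t},\qquad
q_t(u)=\frac{u^2}2-\frac{u}{\sigma_t}\big(\mu(t,u/\sigma_t)-\mu(t,0)\big).
\]
Then $q_t$ is $C^1$, $q_t(0)=q_t'(0)=0$, and the wealth is given by
\begin{equation}\label{wealth}
\ln X_t^u=\ln X_0+\int_0^t\big(r_s+\iota_su_s-q_s(u_s)\big)\dd s+\int_0^tu_s\dd^-W_s .
\end{equation}
The growth rate is concave in the portfolio exactly when $q_t$ is convex. The following assumption is in force throughout.

\begin{assumption}\label{ass}
(i) $r$ is bounded and $\iota\in\bL$.

(ii) There are constants $c,\Lambda>0$ and $c_0\ge0$ such that $q_t(u)\ge cu^2-c_0$ and $u\mapsto\frac\Lambda2u^2-q_t(u)$ is convex.

(iii) $g:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and not identically $\infty$.
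\end{assumption}

For the linear impact $\mu(t,x)=\mu_0(t)+\varrho_tx$ we have $q_t(u)=\kappa_tu^2/2$ with $\kappa=1-2\varrho/\sigma^2$. Then (ii) says that $\kappa$ lies between two positive constants. Since $\ln X_0$ and $r$ enter \eqref{wealth} additively, we normalize $X_0=1$ and $r\ge0$.

\begin{definition}
$\cA_1$ is the set of forward integrable processes in $\bL$. A process $\theta\in\cA_1$ is a \emph{prior} if $\int\theta\dd^-W$ is a continuous semimartingale and the stochastic exponential $\eps^\theta$ of its local martingale part is a martingale. The set of priors is $\cP$. We put $\mathrm dQ^\theta=\eps_T^\theta\dd\bP$ and $\E^\theta=\E_{Q^\theta}$.
\end{definition}

This construction of priors comes from \cite{YC}. Note that $Q^\theta=\bP$ on $\cH_0$. The payoff and the upper value are
\[
J(u,\theta)=\E^\theta\Big[\ln X_T^u+\int_0^Tg(\theta_t)\dd t\Big],\qquad
V=\inf_{\theta\in\cP}\sup_{u\in\cA_1}J(u,\theta),
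\]
where an expectation is $-\infty$ if the negative part is not integrable.

Let $\hat W=W+\int\iota\dd t$. Let $\cS$ be the linear span of the processes $\xi1_{(\tau,\tau']}$, where $\tau\le\tau'$ are stopping times, $\xi$ is bounded and $\cH_\tau$-measurable, and $\hat W$ is bounded on $[0,\tau']$. For $u\in\cS$ the forward integral is a Riemann sum and $\ln X_T^u$ is bounded. The admissible priors are
\[
\cA_2=\Big\{\theta\in\cP:\ \sup_{u\in\cS}J(u,\theta)<\infty\Big\}.
\]

\begin{problem}
Find a \emph{saddle point}, that is, $(u^*,\theta^*)\in\cA_1\times\cA_2$ such that
$J(u,\theta^*)\le J(u^*,\theta^*)\le J(u^*,\theta)$ for all $(u,\theta)\in\cA_1\times\cA_2$.
\end{problem}

\section{A half characterization: the insider's best response}\label{s3}

Consider the condition
\begin{equation}\label{S}\tag{S}
W=B+\int\phi\dd t\quad\text{for an $\bH$-Brownian motion $B$ and some }\phi\in\bL .
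\end{equation}
Under \eqref{S}, the stochastic Fubini theorem writes the approximation of $\int h\dd^-W$ as the It\^o integral of $\delta^{-1}\int_{(t-\delta)^+}^th_s\dd s$. These averages converge to $h$ in $L^2[0,T]$ a.s. Hence $\cA_1=\bL$, forward integrals are It\^o integrals, and $\theta\in\bL$ is a prior if and only if $\eps^\theta:=\mathcal E(\int\theta\dd B)$ is a martingale. We then write $\lambda=\iota+\phi$ and $B^\theta=B-\int\theta\dd t$. For a prior, $B^\theta$ is a $Q^\theta$-Brownian motion.

Let $k_t(a)=\max_u\{au-q_t(u)\}$, and let $\cM_t(a)$ be the set of maximizers. Assumption \ref{ass} gives $q_t(u)\le\Lambda u^2/2$ and
\begin{equation}\label{kb}
\frac{a^2}{2\Lambda}\le k_t(a)\le\frac{a^2}{4c}+c_0,\qquad
au-q_t(u)\le\frac{a^2}{2c}+c_0-\frac c2u^2 .
\end{equation}
If $u\in\cM_t(a)$, then $q_t'(u)=a$, so $q_t(u+y)\le q_t(u)+ay+\Lambda y^2/2$ for all $y$. Maximizing over $y$ yields
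$k_t(a')\ge k_t(a)+u(a'-a)+(a'-a)^2/(2\Lambda)$.
Thus $k_t(a)-a^2/(2\Lambda)$ has a supporting line at every point, and is convex. Under \eqref{S} define
\[
\ell_t(x)=r_t+g(x)+k_t(\lambda_t+x)\ge0,\qquad C(\theta)=\E^\theta\int_0^T\ell_t(\theta_t)\dd t .
\]
The function $\ell_t(x)-x^2/(2\Lambda)$ is convex. From now on we often omit time indices.

\begin{lemma}\label{exp}
Let $B'$ be a Brownian motion under $Q\sim\bP$, let $h\in\bL$, and let $b$ be predictable with $\int_0^T|b|\dd t<\infty$ a.s. Suppose that $b\le\bar b-\delta h^2$, where $\delta>0$ and $\E_Q\int_0^T|\bar b|\dd t<\infty$. Then $\xi=\int_0^Th\dd B'+\int_0^Tb\dd t$ has an integrable positive part, and $\E_Q\xi=\E_Q\int_0^Tb\dd t\in[-\infty,\infty)$.
\end{lemma}

\begin{proof}
Since $\ln x\le x$,
\[
\xi\le\int_0^T\bar b\dd t+\frac1\delta\,\mathcal E\Big(\delta\int h\dd B'\Big)_T-\frac\delta2\int_0^Th^2\dd t ,
\]
and the first two terms are integrable. If $\E_Q\int_0^Th^2\dd t=\infty$, both sides of the claimed identity are $-\infty$. Otherwise the stochastic integral has mean zero.
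\end{proof}

The first assertion of the next theorem is a version of the known fact that finite utility forces the semimartingale property \cite{AI,LZ}.

\begin{theorem}\label{half}
A prior $\theta$ belongs to $\cA_2$ if and only if \eqref{S} holds and $C(\theta)<\infty$. In that case, for every $u\in\bL$,
\begin{equation}\label{J}
J(u,\theta)=\E^\theta\int_0^T\big[r+g(\theta)+(\lambda+\theta)u-q(u)\big]\dd t .
\end{equation}
Moreover $\max_uJ(u,\theta)=C(\theta)$, and $u$ attains the maximum if and only if $u_t\in\cM_t(\lambda_t+\theta_t)$ a.e.
\end{theorem}

\begin{proof}
Let $\theta\in\cA_2$. For $u\in\cS$ put $F(u)=\E^\theta\int_0^Tu\dd\hat W$ and $\|u\|^2=\E^\theta\int_0^Tu^2\dd t$. Then $F(u)-\frac\Lambda2\|u\|^2\le J(u,\theta)$ is bounded above. Replacing $u$ by its multiples shows that the linear functional $F$ is $\|\cdot\|$-bounded. So there is a predictable $a$ with $\|a\|<\infty$ and $F(u)=\E^\theta\int_0^Tua\dd t$ on $\cS$.

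Take $u=1_A1_{(s\wedge\tau_n,t\wedge\tau_n]}$, where $A\in\cH_s$ and $\tau_n=\inf\{t:|\hat W_t|\ge n\}\wedge T$. It follows that $\hat W-\int a\dd t$ is a continuous $Q^\theta$-local martingale. Its quadratic variation is that of $W$. Write $\eps^\theta=\mathcal E(M)$. By the theorems of Girsanov and L\'evy, $B=\hat W-\int a\dd t+\langle M,\hat W\rangle$ is a $\bP$-Brownian motion. By the Kunita--Watanabe inequality, $\langle M,\hat W\rangle$ has a density in $\bL$. Thus \eqref{S} holds, and $a=\lambda+\theta$. Now \eqref{kb} and $J(0,\theta)<\infty$ give $C(\theta)<\infty$.

Conversely, assume \eqref{S} and $C(\theta)<\infty$. Then $\E^\theta\int_0^T(\lambda+\theta)^2\dd t<\infty$ by \eqref{kb}. Lemma \ref{exp} with $h=u$ and the last inequality of \eqref{kb} give \eqref{J}. The integrand in \eqref{J} is at most $\ell(\theta)$, with equality exactly when $u\in\cM(\lambda+\theta)$. The smallest element of this set is predictable by the measurable maximum theorem, and lies in $\bL$ by \eqref{kb}.
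\end{proof}

In particular $V<\infty$ if and only if $\cA_2\ne\emptyset$, and under \eqref{S} we have $V=\inf_{\cP}C$.

\section{A total characterization: existence and uniqueness}\label{s4}

Under \eqref{S}, let
\[
f_t(z)=\min_x\{\ell_t(x)+xz\},
\]
and let $\vartheta_t(z)$ be the unique minimizer. By strong convexity,
\begin{equation}\label{sc}
\ell_t(x)+xz-f_t(z)\ge\frac1{2\Lambda}\big(x-\vartheta_t(z)\big)^2 .
\end{equation}
Compare $\vartheta_t(z)$ with a fixed point at which $g$ is finite and use \eqref{kb}. This bounds $\vartheta_t(z)^2$, $\ell_t(\vartheta_t(z))$ and $|f_t(z)|$ by a constant times $1+\lambda_t^2+z^2$. So for $Z\in\bL$ the process $\vartheta(Z)$ lies in $\bL$, and $\ell(\vartheta(Z))$ and $f(Z)$ are pathwise integrable. We study the BSDE
\begin{equation}\label{bsde}
\mathrm dY_t=-f_t(Z_t)\dd t+Z_t\dd B_t+\mathrm dN_t,\qquad Y_T=0 .
\end{equation}

\begin{definition}
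A \emph{solution} of \eqref{bsde} consists of a c\`adl\`ag adapted process $Y\ge0$ with $\E Y_0<\infty$, a process $Z\in\bL$, and a local martingale $N$ with $N_0=0$ and $[N,B]=0$. It is \emph{proper} if $\vartheta(Z)$ is a prior.
\end{definition}

The process $Y$ determines $Z$ and $N$. By Girsanov's theorem, a process $N$ with $[N,B]=0$ that is a local martingale under one prior is a local martingale under all of them, including $\bP=Q^0$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Then $V<\infty$ if and only if \eqref{S} holds and \eqref{bsde} has a proper solution. In that case the following statements are true.

{\rm(a)} There is a proper solution $(Y,Z,N)$ with smallest $Y$. It is the only proper solution whose first component is of class (D) under $Q^\theta$ for every $\theta\in\cA_2$. Moreover $V=\E Y_0$.

{\rm(b)} The prior $\theta^*=\vartheta(Z)$ lies in $\cA_2$ and is the unique minimizer of $\theta\mapsto\sup_uJ(u,\theta)$. For all $\theta\in\cA_2$,
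\[
\sup_uJ(u,\theta)\ge V+\frac1{2\Lambda}\E^\theta\int_0^T(\theta-\theta^*)^2\dd t .
\]

{\rm(c)} A pair $(u,\theta)\in\cA_1\times\cA_2$ is a saddle point if and only if $\theta=\theta^*$ and, a.e.,
\begin{equation}\label{foc}
u_t\in\cM_t(\lambda_t+\theta_t^*),\qquad-(u_t+Z_t)\in\partial g(\theta_t^*).
\end{equation}

{\rm(d)} If every $q_t$ is convex, a saddle point exists. It is unique if, in addition, every $q_t$ is strictly convex, or $g$ is finite and differentiable.

\noindent In particular, for convex $q$ a saddle point exists if and only if $V<\infty$.
\end{theorem}

For a stopping time $\tau$ put $\theta\otimes_\tau\theta'=\theta1_{[0,\tau]}+\theta'1_{(\tau,T]}$. Under \eqref{S}, if $\theta$ and $\theta'$ are priors then so is $\theta\otimes_\tau\theta'$, because $\eps_\tau^\theta\eps_T^{\theta'}/\eps_\tau^{\theta'}$ has mean one.

\begin{lemma}\label{loc}
Let $\theta^0\in\cA_2$, and let $\theta\in\bL$ satisfy $\int_0^T\ell(\theta)\dd t<\infty$ a.s. Then $\theta\otimes_{\tau_n}\theta^0\in\cA_2$ for a sequence of stopping times $\tau_n$ that a.s.\ equal $T$ for large $n$.
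\end{lemma}

\begin{proof}
Let $\tau_n$ be the first time, capped at $T$, at which the continuous process $\eps^\theta/\eps^{\theta^0}+\int\ell(\theta)\dd t$ reaches $n$. The stochastic exponential associated with $\theta\otimes_{\tau_n}\theta^0$ is at most $n\eps^{\theta^0}$, so it is a martingale. The cost is at most $n+nC(\theta^0)$.
\end{proof}

Steps 1 and 2 of the next proof follow the usual martingale optimality method; compare \cite{BMS,DHB}. Step 3 replaces the compactness and integrability assumptions that this method normally needs.

\begin{proof}[Proof of Theorem \ref{main}]
Under \eqref{S} put
\[
C_t(\theta)=\E^\theta\Big[\int_t^T\ell(\theta)\dd s\,\Big|\,\cH_t\Big],\qquad
Y_t=\operatorname*{ess\,inf}_{\theta\in\cP}C_t(\theta).
\]
Let $(Y',Z',N')$ be a proper solution and $\theta'=\vartheta(Z')$. Then
\begin{equation}\label{lm}
Y'+\int\ell(\theta')\dd t=Y_0'+\int Z'\dd B^{\theta'}+N'
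\end{equation}
is a nonnegative $Q^{\theta'}$-local martingale, hence a supermartingale. Therefore
\begin{equation}\label{min}
Y_t'\ge C_t(\theta')\ge Y_t .
\end{equation}
In particular $V\le C(\theta')\le\E Y_0'<\infty$. For the rest of the proof assume $V<\infty$. Then \eqref{S} holds, and we fix $\theta^0\in\cA_2$.

\emph{Step 1: the value process.} The variable $C_t(\theta)$ depends only on the values of $\theta$ after $t$. Pasting at the times $t1_A+T1_{A^c}$, $A\in\cH_t$, shows that the family $\{C_t(\theta)\}$ is directed downwards. So, given $\theta\in\cA_2$ and $t$, there are priors $\theta^n$ equal to $\theta$ on $[0,t]$ with $C_t(\theta)\ge C_t(\theta^n)\downarrow Y_t$. They lie in $\cA_2$, since $C(\theta^n)\le C(\theta)$. Taking $t=0$ gives $V=\E Y_0$. For $s\le t$,
\[
Y_s\le C_s(\theta^n)=\E^\theta\Big[\int_s^t\ell_\rho(\theta_\rho)\dd\rho+C_t(\theta^n)\,\Big|\,\cH_s\Big].
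\]
By dominated convergence, $U^\theta=Y+\int\ell(\theta)\dd t$ is a $Q^\theta$-submartingale.

The right limits $Y_{t+}$ along the rationals therefore form a c\`adl\`ag process, and $Y_{t+}\ge Y_t$ a.s. Each $C_\cdot(\theta^n)$ has a c\`adl\`ag version and dominates $Y$, so $Y_{t+}\le C_t(\theta^n)\downarrow Y_t$. Hence $Y$ has a c\`adl\`ag version, which we use. Since $0\le U_t^\theta\le\E^\theta[\int_0^T\ell(\theta)\dd s\mid\cH_t]$, both $U^\theta$ and $Y$ are of class (D) under $Q^\theta$.

\emph{Step 2: decomposition.} Apply the Doob--Meyer theorem to $U^{\theta^0}$, and the Kunita--Watanabe decomposition to its continuous martingale part. We obtain
\[
Y=Y_0-\int f(Z)\dd t+K+\int Z\dd B+N,
\]
where $Z\in\bL$, $N$ is a local martingale with $[N,B]=0$, $K$ is predictable of finite variation, and $K_0=N_0=0$. Put $\theta^*=\vartheta(Z)$ and $\Delta(\theta)=\ell(\theta)+\theta Z-f(Z)\ge0$. For $\theta\in\cA_2$,
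\[
U^\theta=Y_0+\Big(K+\int\Delta(\theta)\dd t\Big)+\int Z\dd B^\theta+N .
\]
By uniqueness of the canonical decomposition, the term in parentheses is the Doob--Meyer compensator of $U^\theta$ under $Q^\theta$. So it is increasing, and
\begin{equation}\label{gap}
C(\theta)-V=\E^\theta\Big[K_T+\int_0^T\Delta(\theta)\dd t\Big].
\end{equation}
For the priors $\theta^*\otimes_{\tau_n}\theta^0$ of Lemma \ref{loc}, $\Delta$ vanishes on $[0,\tau_n]$. Hence $K$ itself is increasing.

\emph{Step 3: $\theta^*$ is a prior and $K=0$.} Let $\theta\in\cA_2$. By \eqref{sc} and \eqref{gap},
\[
\E^\theta\Big[\Lambda K_T+\frac12\int_0^T(\theta^*-\theta)^2\dd t\Big]\le\Lambda\big(C(\theta)-V\big)<\infty .
\]
In particular the stochastic integral in
\[
\ln\frac{\eps_T^{\theta^*}}{\eps_T^\theta}=\int_0^T(\theta^*-\theta)\dd B^\theta-\frac12\int_0^T(\theta^*-\theta)^2\dd t
\]
has $Q^\theta$-mean zero. Jensen's inequality gives
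\begin{equation}\label{key}
\E\big[\eps_T^{\theta^*}e^{-\Lambda K_T}\big]
=\E^\theta\Big[\frac{\eps_T^{\theta^*}}{\eps_T^\theta}e^{-\Lambda K_T}\Big]
\ge e^{-\Lambda(C(\theta)-V)} .
\end{equation}
The left side does not depend on $\theta$, so it is at least $1$. But $\eps^{\theta^*}$ is a strictly positive supermartingale starting at $1$, and $K_T\ge0$. Hence $\E\eps_T^{\theta^*}=1$ and $K=0$. Thus $(Y,Z,N)$ is a proper solution, and the equivalence is proved.

\emph{Step 4: proof of {\rm(a)} and {\rm(b)}.} By \eqref{min}, $Y$ is the smallest proper solution and $Y_t=C_t(\theta^*)$. So $C(\theta^*)=V$, and (b) follows from \eqref{sc} and \eqref{gap}. Let $(Y',Z',N')$ be proper, with $Y'$ of class (D) under $Q^{\theta^*}$. Under this measure $Y'+\int\ell(\theta^*)\dd t$ is a local martingale plus the continuous increasing process $\int(\ell(\theta^*)+\theta^*Z'-f(Z'))\dd t$. Being of class (D), it is a submartingale. Hence $Y_t'\le C_t(\theta^*)=Y_t$, and $Y'=Y$.

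\emph{Step 5: proof of {\rm(c)}.} If $(u,\theta)$ is a saddle point, then $C(\theta)=J(u,\theta)\le J(u,\theta^*)\le V$, so $\theta=\theta^*$. By Theorem \ref{half}, $u$ is a best response to $\theta^*$ exactly when the first relation in \eqref{foc} holds. Assume this relation, and set
\[
\Psi_t(x)=g(x)-g(\theta_t^*)+(x-\theta_t^*)(u_t+Z_t).
\]
Since $(\lambda+\theta)u-q(u)=k(\lambda+\theta^*)+(\theta-\theta^*)u$, the integrand in \eqref{J} equals $\ell(\theta)-\Delta(\theta)+\Psi(\theta)$. By \eqref{gap},
\begin{equation}\label{psi}
J(u,\theta)=V+\E^\theta\int_0^T\Psi_t(\theta_t)\dd t,\qquad\theta\in\cA_2 .
\end{equation}
The second relation in \eqref{foc} says that $\Psi_t\ge0$, so it is sufficient.

Conversely, suppose that $J(u,\cdot)\ge V$ on $\cA_2$. Let $\bar\theta_t$ minimize $\Psi_t(x)+\frac12(x-\theta_t^*)^2$ over $|x-\theta_t^*|\le1$. Then $\bar\theta\in\bL$, $\Psi(\bar\theta)\le-\frac12(\bar\theta-\theta^*)^2$ and $g(\bar\theta)\le g(\theta^*)+|u+Z|$. So Lemma \ref{loc} applies. Inserting $\bar\theta\otimes_{\tau_n}\theta^*$ in \eqref{psi} gives $\bar\theta=\theta^*$ a.e. Since $\Psi_t$ is convex and vanishes at $\theta^*_t$, this implies $\Psi_t\ge0$.

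\emph{Step 6: proof of {\rm(d)}.} For convex $q_t$ we have $\cM_t=\partial k_t$. As $k_t$ is finite, the definition of $\theta^*$ gives $0\in\partial k_t(\lambda_t+\theta_t^*)+\partial g(\theta_t^*)+Z_t$. The solutions $u_t$ of \eqref{foc} thus form a nonempty compact interval. Its left endpoint is $\max\{k_{t,-}'(\lambda_t+\theta_t^*),-Z_t-g_+'(\theta_t^*)\}$, in terms of one-sided derivatives. This process is predictable, and lies in $\bL$ by \eqref{kb}. Under either additional hypothesis the interval is a single point.
\end{proof}

\begin{remark}
Let $(u^*,\theta^*)$ be a saddle point, $\zeta=u^*+Z$, and $g^\star$ the convex conjugate of $g$. The first relation in \eqref{foc} implies $q'(u^*)=\lambda+\theta^*$, which is the equation of \cite[Theorem 4.7]{YC}. The second gives $g^\star(-\zeta)=-g(\theta^*)-\theta^*\zeta$. Adding \eqref{wealth} and \eqref{bsde}, we find
\begin{equation}\label{adj}
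\ln X^{u^*}+Y=Y_0+\int\zeta\dd B+\int g^\star(-\zeta)\dd t+N .
\end{equation}
When $N=0$, this is the adjoint equation of \cite{YC} for $(p_2,q_2)=(\ln X^{u^*}+Y,\zeta)$. Example \ref{tip} shows that $N$ cannot be omitted in general.
\end{remark}

For coercive penalties properness is automatic, by an entropy estimate of the kind used in \cite{DHR}.

\begin{proposition}\label{coer}
Suppose that \eqref{S} holds and that, for some $c_1,c_2>0$,
\begin{equation}\label{low}
g(x)\ge c_1x^2-c_2 .
\end{equation}
Then every solution of \eqref{bsde} is proper.
\end{proposition}

\begin{proof}
Let $(Y',Z',N')$ be a solution and $\theta'=\vartheta(Z')$. Put $\tau_n=\inf\{t:\int_0^t\theta'^2\dd s\ge n\}\wedge T$ and $\theta^n=\theta'1_{[0,\tau_n]}\in\cP$. The process \eqref{lm} stopped at $\tau_n$ is a $Q^{\theta^n}$-supermartingale. Hence
\[
\E\big[\eps_{\tau_n}^{\theta'}\ln\eps_{\tau_n}^{\theta'}\big]=\frac12\E^{\theta^n}\int_0^{\tau_n}\theta'^2\dd t\le\frac{\E Y_0'+c_2T}{2c_1}.
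\]
So the variables $\eps_{\tau_n}^{\theta'}$ are uniformly integrable, and $\E\eps_T^{\theta'}=1$.
\end{proof}

\section{The game with all priors of finite penalty}\label{s5}

Let $\cP_g$ be the set of priors with $\E^\theta\int_0^Tg(\theta)\dd t<\infty$. It contains $\cA_2$. By the Cauchy--Schwarz inequality it also contains the priors admitted in \cite{YC}. The next theorem is proved in the appendix.

\begin{theorem}\label{all}
Suppose that $V<\infty$, every $q_t$ is convex, $g(0)=0$ and \eqref{low} holds. Then
\[
\sup_{u\in\cA_1}\inf_{\theta\in\cP_g}J(u,\theta)=\inf_{\theta\in\cP_g}\sup_{u\in\cA_1}J(u,\theta)=V .
\]
If moreover $N=0$ and, for some $c_3>0$,
\begin{equation}\label{up}
g(x)\le c_3(1+x^2),
\end{equation}
then every saddle point is also a saddle point on $\cA_1\times\cP_g$.
\end{theorem}

We have $N=0$ whenever $B$ has the \emph{representation property}, meaning that every local martingale is of the form $M_0+\int h\dd B$.

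\section{The large insider case: closed forms}\label{s6}

In this section the impact is linear, so $q_t(u)=\kappa_tu^2/2$, and $g(x)=x^2/(2\gamma)$ with $\gamma>0$. The model of \cite{YC} has $\gamma=1$, and its small insider has $\kappa=1$. Put $\alpha=\gamma/(\kappa+\gamma)$ and $\beta=\kappa\alpha$. Direct computation gives
\begin{equation}\label{lq}
f(z)=r+\frac{(\lambda-\gamma z)^2}{2(\kappa+\gamma)}-\frac\gamma2z^2,\qquad
u^*=\frac{\lambda-\gamma Z}{\kappa+\gamma},\qquad\theta^*=\kappa u^*-\lambda .
\end{equation}
For $\gamma=1$, the generator of the quadratic BSDE in \cite[Section 7]{YC} is $-f(-z)$. So when $N=0$ that BSDE is solved by $(Y_0-Y,-Z)$, and its unknown terminal value is $Y_0$.

Assume now that \eqref{S} holds and $\kappa$ is constant. Let
\[
D=\mathcal E\Big(-\int\lambda\dd B\Big)_T,\qquad
\Xi=D^\alpha e^{-\beta\int_0^Tr\dd t},\qquad m=\E[\Xi\mid\cH_0]\in(0,1].
\]
For any prior $\theta$,
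\[
\ln\frac{\eps_T^\theta}{\Xi}=\int_0^T(\theta+\alpha\lambda)\dd B^\theta+\beta\int_0^T\ell(\theta)\dd t,\qquad
\beta\ell(\theta)\ge\tfrac12(\theta+\alpha\lambda)^2 .
\]
Lemma \ref{exp}, applied to the negative of this variable, gives the first identity below. The second follows from \eqref{wealth} and \eqref{lq} when $V<\infty$:
\begin{equation}\label{ent}
\beta C(\theta)=\E^\theta\ln(\eps_T^\theta/\Xi),\qquad X_T^{u^*}=(\eps_T^{\theta^*}/D)^{1/\kappa}.
\end{equation}

\begin{theorem}\label{const}
In the model of this section, suppose that $\kappa$ is constant, \eqref{S} holds and $B$ has the representation property. Then $V=-\beta^{-1}\E\ln m$. A saddle point exists if and only if this number is finite. It is then unique, and $\eps_T^{\theta^*}=\Xi/m$.
\end{theorem}

\begin{proof}
We have $\ln(\eps_T^\theta/\Xi)\ge-\ln m+1-\Xi/(m\eps_T^\theta)$, and the last term has $Q^\theta$-mean one. So \eqref{ent} gives $\beta C(\theta)\ge-\E\ln m$, with equality if $\eps_T^\theta=\Xi/m$. The representation property provides such a prior. Now apply Theorem \ref{main}.
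\end{proof}

This computation is a conditional form of the variational formula for R\'enyi divergence \cite{EH}. For $\kappa=\gamma=1$ the formulas were found in \cite[Section 6]{YC}, assuming that a saddle point exists.

\subsection{A particular case: a Gaussian signal}

Let $\bH$ be the initial enlargement by $L=\int_0^{T_0}\varphi\dd W$, where $T_0>T$ and $\varphi\in L^2[0,T_0]$. Let $r,\iota,\kappa$ be deterministic functions of time. Define
\begin{align*}
R_t&=L-\int_0^t\varphi\dd W,&v_t&=\int_t^{T_0}\varphi^2\dd s,\\
\tilde R_t&=R_t+\int_t^T\alpha\varphi\iota\dd s,&\tilde v_t&=v_t-\int_t^T\alpha\varphi^2\dd s,
\end{align*}
and assume $v_T>0$. Then $v_t\ge\tilde v_t\ge v_T$. It is classical that \eqref{S} holds with $\phi=\varphi R/v$; see \cite{Ja} and \cite[Section 6.1]{YC}.

\begin{theorem}\label{gauss}
In this setting there is a unique saddle point. With $\pi^*=u^*/\sigma$, it is
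\[
\pi_t^*=\frac{1}{\sigma_t(\kappa_t+\gamma)}\Big(\iota_t+\frac{\varphi_t\tilde R_t}{\tilde v_t}\Big),\qquad
\theta_t^*=\kappa_t\sigma_t\pi_t^*-\iota_t-\frac{\varphi_tR_t}{v_t}.
\]
It is also a saddle point on $\cA_1\times\cP_g$, and
\[
V=\int_0^T\Big(r+\frac{\iota^2}{2(\kappa+\gamma)}\Big)\mathrm dt
+\frac1{2\gamma}\bigg[\frac{v_0+(\int_0^T\alpha\varphi\iota\dd t)^2}{\tilde v_0}-1+\int_0^T\varphi^2\Big(\frac1{\tilde v}-\frac1v\Big)\mathrm dt\bigg].
\]
\end{theorem}

\begin{proof}
Put $\psi=\varphi\tilde R/\tilde v$, $Z=(\phi-\psi)/\gamma$ and
\[
Y_t=\int_t^Tr\dd s+\frac1{2\gamma}\bigg[\int_t^T\alpha\iota^2\dd s+\frac{\tilde R_t^2}{\tilde v_t}-\frac{R_t^2}{v_t}+\int_t^T\varphi^2\Big(\frac1{\tilde v}-\frac1v\Big)\mathrm ds\bigg].
\]
Then $Y_T=0$. It\^o's formula gives
\begin{align*}
\mathrm d(R^2/v)&=-2\phi\dd W+(\varphi^2/v+\phi^2)\dd t,\\
\mathrm d(\tilde R^2/\tilde v)&=-2\psi\dd W+\big(\varphi^2/\tilde v-2\alpha\iota\psi+(1-\alpha)\psi^2\big)\dd t .
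\end{align*}
Therefore
\[
\mathrm dY=Z\dd W-\Big[r+\frac{\alpha(\iota+\psi)^2+\phi^2-\psi^2}{2\gamma}\Big]\mathrm dt .
\]
Since $\lambda-\gamma Z=\iota+\psi$, the bracket equals $f(Z)+\phi Z$ by \eqref{lq}. So \eqref{bsde} holds with $N=0$. Two applications of the Cauchy--Schwarz inequality give
\[
|R_t|\le|\tilde R_t|+(v_t-\tilde v_t)^{1/2}\Big(\int_t^T\alpha\iota^2\dd s\Big)^{1/2}
\le v_t^{1/2}\Big(\frac{\tilde R_t^2}{\tilde v_t}+\int_t^T\alpha\iota^2\dd s\Big)^{1/2}.
\]
Hence $Y\ge0$. As $\E L^2=v_0$, the mean of $Y_0$ is the stated expression for $V$. By Proposition \ref{coer}, $(Y,Z,0)$ is proper.

Let $\theta\in\cA_2$. Then $R=L-\int\varphi\dd B^\theta-\int\varphi(\lambda+\theta-\iota)\dd t$. The law of $L$ is the same under $Q^\theta$ as under $\bP$, and $\E^\theta\int_0^T(\lambda+\theta)^2\dd t<\infty$. So $\E^\theta\sup_tR_t^2<\infty$, and $Y$ is of class (D) under $Q^\theta$. Theorem \ref{main}, formula \eqref{lq} and Theorem \ref{all} complete the proof.
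\end{proof}

For $\kappa=\gamma=1$ these expressions reduce to the small insider formulas of \cite[Section 6.1]{YC}.

\section{The initial enlargement case: an explicit criterion}\label{s7}

Let $L$ take values in a Polish space and have law $\nu$. Let $\mathbb W$ be Wiener measure on $C[0,T]$.

\begin{theorem}\label{init}
Let $\bH$ be the initial enlargement by $L$. Suppose that $\int_0^T\iota^2\dd t$ is bounded and that $g$ satisfies \eqref{low} and \eqref{up}. Then $V<\infty$ if and only if the law of $(L,W|_{[0,T]})$ has a density $p$ with respect to $\nu\otimes\mathbb W$ and
\[
I:=-\int\ln\Big(\int\sqrt{p(y,w)}\,\mathbb W(\mathrm dw)\Big)\nu(\mathrm dy)<\infty .
\]
If every $q_t$ is convex and $g(0)=0$, this condition is equivalent to the existence of a saddle point, which is then also a saddle point on $\cA_1\times\cP_g$.
\end{theorem}

\begin{proof}
Suppose that $V<\infty$, so that \eqref{S} holds. Let $\tau_n=\inf\{t:\int_0^t\phi^2\dd s\ge n\}\wedge T$ and $W^n=B+\int\phi1_{[0,\tau_n]}\dd t$. Under a measure equivalent to $\bP$, the process $W^n$ is an $\bH$-Brownian motion, and so $(L,W^n)$ has law $\nu\otimes\mathbb W$. Almost surely $W=W^n$ for large $n$. Hence the density $p$ exists.

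Now suppose only that $p$ exists. We recall a standard construction \cite{Ja,Fo}. Under $\nu\otimes\mathbb W$, the coordinate Brownian motion has the representation property in the filtration generated by $y$ and $w$. The martingale $p_t$ closed by $p$ starts at $1$, and it is strictly positive under the law of $(L,W)$. Under that law it satisfies $\mathrm dp_t=p_t\phi_t\dd W_t$ with $\phi\in\bL$. Girsanov's theorem gives \eqref{S}, and $\mathcal E(-\int\phi\dd B)_T=1/p(L,W)$. Under an absolutely continuous change of measure, the representation property passes to the compensated Brownian motion \cite[Theorem III.5.24]{JS}. So $B$ has this property.

By \eqref{kb} and the hypotheses on $\iota$ and $g$, a prior has $C(\theta)<\infty$ if and only if
\[
\E^\theta\int_0^T\big(\theta^2+(\phi+\theta)^2\big)\dd t<\infty .
\]
This condition does not involve $r,\iota,q$ or $g$. To decide whether $V<\infty$, we may therefore use Theorem \ref{const} with $r=\iota=0$ and $\kappa=\gamma=1$. There $m=\E[p(L,W)^{-1/2}\mid L]=\int\sqrt{p(L,w)}\,\mathbb W(\mathrm dw)$, so the value is $2I$. The last assertion follows from Theorems \ref{main} and \ref{all}.
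\end{proof}

\section{Examples}\label{s8}

Here $r=\iota=0$. Unless stated otherwise, $q(u)=u^2/2$ and $g(x)=x^2/2$. Independent coins can be taken from the increments of $W$ after $T$.

\begin{example}[Infinite Shannon information]
Let $L_1=F(W|_{[0,T]})$ be discrete, with a law $\nu$ of infinite entropy. According to an independent fair coin, let $L$ be either $L_1$ or a variable with law $\nu$ independent of $\cF_T$. Then $p(y,w)=\frac12+1_{\{F(w)=y\}}/(2\nu(y))$, so $I\le\frac12\ln2$, and the game has a unique saddle point. On the other hand $\E\ln p(L,W)=\infty$, which forces $\E\int_0^T\phi^2\dd t=\infty$. Without ambiguity the insider's maximal utility is infinite.
\end{example}

\begin{example}[Properness is needed]
Let $g=0$, and enlarge initially by $L=1_{\{W_T>0\}}$. Then $f(0)=0$, so $Y=0$ solves \eqref{bsde}. However $D=1/2$, and Lemma \ref{exp} gives $C(\theta)=\E^\theta\ln(\eps_T^\theta/D)\ge\ln2$, with equality at $\theta=0$. Thus $V=\ln2$, and the zero solution is not proper.
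\end{example}

\begin{example}[Convexity is needed in (d)]
Let $\cH_t=\cF_t$, and let $q$ be a fixed even function as in Assumption \ref{ass} with $\min q<0$. Then $Y_t=(T-t)k(0)$ and $Z=\theta^*=0$. The second relation in \eqref{foc} forces $u=0$, but $0\notin\cM(0)$. So $V<\infty$ and there is no saddle point.
\end{example}

\begin{example}[A tip that may not arrive]\label{tip}
Let $T=2$. Let $j\ge2$ be an integer-valued $\cF_1$-measurable variable, $\eta=\ln j$, and $\chi\in\{0,1\}$ a fair coin independent of $\cF_2$. Put $L=\chi\lceil j\Phi(W_2-W_1)\rceil$, where $\Phi$ is the standard normal distribution function. The insider learns $L$ at time $1$, and $\cH_t=\cF_t$ for $t<1$.

Apply the construction in the proof of Theorem \ref{init} on $[1,2]$, to $W-W_1$ and the signal $(W|_{[0,1]},L)$. This gives \eqref{S} with $\phi=0$ on $[0,1]$ and $D=e^{-\chi\eta}$. For every prior, $\eps_1^\theta$ is $\cF_1$-measurable by continuity, so $\E^\theta[\chi\eta]=\frac12\E^\theta\eta$. By \eqref{ent}, $C(\theta)=2\E^\theta\ln(\eps_T^\theta e^{\eta/4})$. Put $m_0=\E e^{-\eta/4}$. The argument of Theorem \ref{const}, with Brownian representation on $[0,1]$, gives
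\[
V=-2\ln m_0,\qquad\eps_T^{\theta^*}=e^{-\eta/4}/m_0,\qquad\ln X_T^{u^*}=(\chi-\tfrac14)\eta-\ln m_0 .
\]
By \eqref{adj}, $N_T=\ln(\eps_T^{\theta^*}X_T^{u^*})-V=(\chi-\frac12)\eta\ne0$. The adjoint system of \cite{YC} would make $\eps_T^{\theta^*}X_T^{u^*}$ constant, so it does not describe this saddle point.

Now choose $j$ with $\E\eta=\infty$. Neither the positive nor the negative part of $\ln X_T^{u^*}$ is then $\bP$-integrable, so $J(u^*,0)=-\infty$ by our convention. Any $u$ with $\inf_{\cP_g}J(u,\cdot)=V$ is a best response to $\theta^*$, and hence equals $u^*$. So the outer supremum in Theorem \ref{all} is not attained.
\end{example}

\section{Conclusion}\label{s9}

Under Assumption \ref{ass} and for a concave growth rate, the insider's robust logarithmic game has a saddle point exactly when its upper value is finite. The saddle points are read off from the smallest proper solution of \eqref{bsde}, which is explicit in the Gaussian model with linear impact. The proof uses the additive form of the logarithm and the continuity of $W$. Other utilities and prices with jumps are not covered.

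\appendix
\section{Proof of Theorem \ref{all}}

Since $\cA_2\subset\cP_g\subset\cP$, the inf--sup over $\cP_g$ equals $V$. Let $\underline V\le V$ be the sup--inf.

\emph{Truncated games.} Put $\tau_n=\inf\{t:\int_0^t\lambda^2\dd s\ge n\}\wedge T$. Consider the model in which $(r,\iota)$ is replaced by $(0,-\phi)$ after $\tau_n$, so that $\lambda$ vanishes there. It satisfies Assumption \ref{ass}. By \eqref{kb} and \eqref{low}, its set of admissible priors is $\cP_g$, which contains $0$. Let $J_n$ be its payoff. Theorem \ref{main} gives a saddle point $(u^n,\theta^n)$ with value $V_n$.

Convexity gives $q\ge0$. So for $\theta\in\cP_g$, formula \eqref{J} and $g(0)=0$ yield
\[
V_n\le J_n(u^n,\theta1_{[0,\tau_n]})\le J_n(u^n1_{[0,\tau_n]},\theta)\le J(u^n1_{[0,\tau_n]},\theta).
\]
Hence $V_n\le\underline V$. Put $\Gamma_n(\theta)=\E\int_0^{\tau_n}\eps_t^\theta\ell_t(\theta_t)\dd t$. For $i\ge n$ we have $\Gamma_n(\theta^i)\le V_i\le\underline V$.

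\emph{Passage to the limit.} A finite convex combination $\sum a_i\eps^{\theta^i}$ is the density process of the prior $\sum a_i\eps^{\theta^i}\theta^i/\sum a_i\eps^{\theta^i}$. Since $\ell_t$ is convex, $\Gamma_n$ is a convex function of the density process. By \eqref{low},
\[
\E\big[\eps_T^{\theta^n}\ln\eps_T^{\theta^n}\big]=\frac12\E^{\theta^n}\int_0^T(\theta^n)^2\dd t\le\frac{V+c_2T}{2c_1}.
\]
By the theorems of Dunford--Pettis and Mazur, there are convex combinations $\tilde\eps^n$ of $\{\eps^{\theta^i}:i\ge n\}$ whose terminal values converge in $L^1$. Let $\bar\theta^n$ be the prior with density process $\bar\eps^n=\frac12(\tilde\eps^n+\eps^{\theta^*})$. Then $\Gamma_n(\bar\theta^n)\le\frac12(\underline V+V)$.

By Doob's inequality, $\bar\eps^n$ converges uniformly in probability to a continuous martingale $\bar\eps\ge\frac12\eps^{\theta^*}>0$. For continuous local martingales this implies $\langle\bar\eps^n-\bar\eps\rangle_T\to0$ in probability. So the integrands $\bar\eps^n\bar\theta^n$ converge in $L^2[0,T]$ in probability. It follows that $\bar\eps=\eps^{\bar\theta}$ for a prior $\bar\theta$, and that $(\bar\eps^n,\bar\theta^n)\to(\bar\eps,\bar\theta)$ a.e.\ along a subsequence. Fatou's lemma and the lower semicontinuity of $\ell_t$ give $V\le C(\bar\theta)\le\frac12(\underline V+V)$. Hence $\underline V=V$.

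\emph{Attainment.} Assume \eqref{up} and $N=0$, and let $\theta\in\cP_g$. By \eqref{adj},
\[
\ln X_T^{u^*}+\int_0^Tg(\theta)\dd t=Y_0+\int_0^T\zeta\dd B^\theta+\int_0^Tb\dd t,\qquad b=g(\theta)+g^\star(-\zeta)+\theta\zeta .
\]
Fenchel's inequality gives $b\ge0$. By \eqref{up}, $g^\star(y)\ge y^2/(4c_3)-c_3$, so also $b\ge\zeta^2/(8c_3)-c_3-2c_3\theta^2$. By \eqref{low}, $\E^\theta\int_0^T\theta^2\dd t<\infty$. Lemma \ref{exp}, applied to $(-\zeta,-b)$, gives $J(u^*,\theta)=V+\E^\theta\int_0^Tb\dd t\ge V$. \qed

\end{document}
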